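\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A short proof of a global stability condition for the Rate Control Protocol (RCP) over a single bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rate Control Protocol (RCP) lets routers tell sources how fast to send. For a fluid model with one bottleneck and heterogeneous delays, Voice, Abuthahir and Raina gave a condition, involving the delays only through their mean, under which the load converges to equilibrium from any positive initial rate. We give a short, self-contained proof of their theorem at full strength. At each turning point of the rate, the load is exactly at equilibrium. Jensen's inequality at these instants gives both boundedness and convergence, with no iteration of bounds. The same argument also works under a weaker hypothesis. Without queue feedback, it extends their range for the protocol gain from $a<1/2$ to $a\le 0.62$.
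\end{abstract}

\begin{IEEEkeywords}
Rate control protocol, delay systems, global stability, Jensen's inequality
\end{IEEEkeywords}

\section{Introduction}
Congestion control in the Internet is a feedback loop with delay: a source learns the effect of its sending rate one round trip later \cite{srikant}. The Transmission Control Protocol (TCP) infers congestion from packet loss and queuing. Explicit schemes, such as the eXplicit Control Protocol (XCP) \cite{katabi} and the Rate Control Protocol (RCP) \cite{dukkipati}, have the routers compute the feedback. In either case the gain must be small enough for the loop to settle, even when the flows sharing a link have very different delays.

Stability of RCP near equilibrium is studied in \cite{balakrishnan,krv,voiceraina}. Global results for other congestion controllers can be found in \cite{deb,wang}. For RCP flows sharing one link, Voice, Abuthahir and Raina \cite{var} obtained a global stability condition in terms of the mean delay, and used it to compare the protocol with and without queue feedback. Their proof is the only one of this theorem that we know. It improves eventual upper and lower bounds on the rate in turn, through two comparison arguments on moving time windows, and shows that repeating the process shrinks both bounds to the equilibrium.

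The model is also a relative of the delayed logistic equation. There, the method of bounding the upper and lower limits of an oscillating solution by one another goes back to Wright \cite{wright}; see Liz, Tkachenko and Trofimchuk \cite{ltt} for a general version. The criteria in \cite{ltt} involve the largest delay. They therefore do not contain the theorem of \cite{var}, where the largest delay may be any multiple of the mean. For earlier stability criteria that use weighted sums of delays, see Krisztin \cite{krisztin}.

In this paper, we prove the theorem of \cite{var} from a single inequality. We borrow from Wright the use of upper and lower limits and of the logarithm of the solution. We borrow from \cite{voiceraina,var} the estimate of a delayed increment by the delay times the largest slope. The simplification comes from applying Jensen's inequality across the routes at the turning points of the rate, where the load is known exactly. The logarithm then controls the peaks and shows that the rate is bounded, while a linear function controls the troughs. As in \cite{var}, we treat one link with constant delays, and the conditions obtained are only sufficient.

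Section II describes the model. Section III contains the proof, a stronger theorem that follows from it, and the consequences for RCP. Section IV summarizes the paper and lists some open questions.

\section{RCP Model}
We use the proportionally fair fluid model of \cite{krv}, in the single-link form studied in \cite{var}. A link of capacity $C$ carries a set $S$ of $N$ routes, and route $r$ has round-trip delay $\tau_r\ge0$. We write
\begin{equation*}
\bar T=\frac1N\sum_{r\in S}\tau_r,\qquad \tau=\max_{r\in S}\tau_r .
\end{equation*}
The link advertises a rate $R(t)$ and receives the load
\begin{equation}
y(t)=\sum_{r\in S}R(t-\tau_r). \label{eq:load}
\end{equation}
It updates the rate according to
\begin{equation}
\dot R(t)=\frac{aR(t)}{C\bar T}\Big(C-y(t)-bC\,p\big(y(t)\big)\Big), \label{eq:rcp}
\end{equation}
where $p(y)=\sigma^2y/\big(2(C-y)\big)$ approximates the mean queue size and $\sigma>0$ measures traffic variability. The gain is $a>0$, and $b\ge0$ is the weight given to the queue. As in the global analysis of \cite{var}, the gain is normalized by the constant $\bar T$.

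\section{Global Stability}
Following \cite{var}, we replace \eqref{eq:rcp} by the more general equation
\begin{equation}
\dot R(t)=\kappa R(t)f\big(y(t)\big). \label{eq:rate}
\end{equation}
Here $\kappa>0$, and $f$ is continuously differentiable and strictly decreasing on $[0,\infty)$, with a zero $\bar y>0$. The initial history on $[-\tau,0]$ is continuous and non-negative, with $R(0)>0$. Then
\begin{equation*}
0<R(t)=R(0)\,e^{\kappa\int_0^tf(y(s))\,ds}\le R(0)\,e^{\kappa f(0)t},
\end{equation*}
so the solution exists and is positive for all $t\ge0$. The equation in \cite{var} also has a projection, which acts only when $R\le0$ and can thus be omitted. The requirement $R(0)>0$ is implicit in \cite{var}, and it is necessary: otherwise $R$ never becomes positive, and $y$ cannot tend to $\bar y$. The rest of the history plays no role, since the convergence proofs look only at large $t$.

Put $a=\kappa\bar Tf(0)$, which agrees with the gain in \eqref{eq:rcp}. For $a<1$, the constants of \cite{var} are $w=a\bar y/(1-a)$ and
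\begin{equation*}
f^{(1)}=\max_{u\in[0,\bar y]}\frac{f(\bar y-u)}{u},\qquad
f^{(2)}=\max_{u\in[0,w]}\frac{|f(\bar y+u)|}{u},
\end{equation*}
where both quotients are read as $|f'(\bar y)|$ at $u=0$.

\begin{theorem}[Voice, Abuthahir and Raina \cite{var}]\label{thm:main}
If $a<1$ and
\begin{equation}
\frac{\kappa^2\bar T^2\bar y(\bar y+w)f^{(1)}f^{(2)}}{1-a}<1, \label{eq:cond}
\end{equation}
then every solution of \eqref{eq:load}, \eqref{eq:rate} with $R(0)>0$ satisfies $y(t)\to\bar y$ as $t\to\infty$.
\end{theorem}

\begin{IEEEproof}
Let $z=NR$, so that $\dot z=\kappa zf(y)$ and $y(t)$ is the mean of the values $z(t-\tau_r)$. Let $m=\liminf z$ and $M=\limsup z$, taken in $[0,\infty]$ as $t\to\infty$. All limit points of $y$ lie in $[m,M]$.

If $m=M$, then $z$ and $y$ both tend to $m$. This limit is $\bar y$, since $\dot z/z=\kappa f(y)$ would send $z$ to $\infty$ if $m<\bar y$, and to $0$ if $m>\bar y$. So suppose that $m<M$.

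Let $v=\phi(z)$, where $\phi(z)$ is either $\ln z$ or $-z$. As $v$ has no limit, it approaches its upper limit along a sequence of local maxima $t\to\infty$.\footnote{This is the standard fluctuation lemma; see, e.g., \cite{hirsch}. Given $\liminf v<c<\limsup v$, take arbitrarily late times $t_1<t_2<t_3$ with $v(t_1),v(t_3)<c<v(t_2)$. The maximum of $v$ on $[t_1,t_3]$ is interior and exceeds $c$.} At these times $\dot z(t)=0$, so $y(t)=\bar y$. In particular, $m\le\bar y\le M$. Since $\phi$ is concave, Jensen's inequality at these times gives
\begin{equation}
\phi(\bar y)\ge\frac1N\sum_{r\in S}v(t-\tau_r)\ge v(t)-\bar T\max_{[t-\tau,t]}\dot v. \label{eq:jensen}
\end{equation}
Hence $\limsup v\le\phi(\bar y)+\bar T\limsup\dot v$.

For $v=\ln z$ we have $\dot v=\kappa f(y)$. As $f$ is decreasing, we get
\begin{equation}
\ln(M/\bar y)\le\kappa\bar Tf(m)\le a. \label{eq:peak}
\end{equation}
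For $v=-z$ we have $\dot v=-\kappa zf(y)$. As $M$ is now finite and $f(M)\le0$, we get
\begin{equation}
\bar y-m\le\kappa\bar TM|f(M)|. \label{eq:trough}
\end{equation}
Thus $M>\bar y$, for $M=\bar y$ would force $m=M$.

By \eqref{eq:peak}, $M\le\bar ye^a\le\bar y/(1-a)=\bar y+w$. So $|f(M)|\le f^{(2)}(M-\bar y)$, and \eqref{eq:cond} gives $\kappa^2\bar T^2M^2f^{(1)}f^{(2)}<1$. Using $1-1/x\le\ln x$, then \eqref{eq:peak} and \eqref{eq:trough}, we find
\begin{align*}
M-\bar y&\le M\ln(M/\bar y)\le\kappa\bar TMf^{(1)}(\bar y-m)\\
&\le\kappa^2\bar T^2M^2f^{(1)}f^{(2)}(M-\bar y)<M-\bar y,
\end{align*}
a contradiction.
\end{IEEEproof}

Only the last paragraph of the proof uses the hypotheses $a<1$ and \eqref{eq:cond}. Keeping the logarithm in that paragraph gives a stronger result. For any $a$, let $f^{(1)}$ be as before, and let $\hat f^{(2)}$ be defined like $f^{(2)}$ with $w$ replaced by $\bar y(e^a-1)$.

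\begin{theorem}\label{thm:strong}
If
\begin{equation}
a\,e^a(e^a-1)\,\bar y^2f^{(1)}\hat f^{(2)}<f(0)^2, \label{eq:cond2}
\end{equation}
then every solution of \eqref{eq:load}, \eqref{eq:rate} with $R(0)>0$ satisfies $y(t)\to\bar y$ as $t\to\infty$.
\end{theorem}

\begin{IEEEproof}
Otherwise, as above, \eqref{eq:peak} and \eqref{eq:trough} hold and $s=\ln(M/\bar y)$ lies in $(0,a]$. They give
\begin{equation*}
s\le\kappa^2\bar T^2f^{(1)}\hat f^{(2)}M(M-\bar y)
=\frac{a^2\bar y^2f^{(1)}\hat f^{(2)}}{f(0)^2}\,e^s(e^s-1).
\end{equation*}
Since $e^s(e^s-1)/s$ increases with $s$, \eqref{eq:cond2} makes the right side less than $s$, which is impossible.
\end{IEEEproof}

The hypotheses of Theorem \ref{thm:main} imply \eqref{eq:cond2}, because for $a<1$ we have $e^a-1\le ae^a$, $e^a\le1/(1-a)$ and $\hat f^{(2)}\le f^{(2)}$. We now specialize Theorem \ref{thm:strong} to the two forms of \eqref{eq:rcp}, in both of which $f(0)=C$.

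\medskip\noindent
\textbf{Case A} (RCP with queue feedback): Let $b>0$. The equilibrium utilization $\rho=\bar y/C$ is the root in $(0,1)$ of $2(1-\rho)^2=b\sigma^2\rho$, and
\begin{equation*}
f(y)=(\bar y-y)\,\frac{C/\rho-y}{C-y},\qquad 0\le y<C.
\end{equation*}
Assume that $\rho e^a<1$. Although $f$ is defined only below $C$, the proofs apply to any solution that exists for all $t\ge0$ with $y(t)<C$. Indeed, they evaluate $f$ only at the values $y(t)$ and on $[0,\bar ye^a]$.

Such solutions include all those with a constant history $0<z\le\bar ye^a$. For these, the Jensen estimate for $\ln z$ gives $y\ge e^{-a}z$ from time $0$ onwards. So $z$ decreases whenever it exceeds $\bar ye^a$, and hence $z,y\le\bar ye^a<C$ throughout.

The fraction in $f$ increases with $y$, so $f^{(1)}$ and $\hat f^{(2)}$ are its values at $\bar y$ and $\bar ye^a$. Condition \eqref{eq:cond2} becomes
\begin{equation}
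a\,e^a(e^a-1)\,\frac{(1+\rho)(1-\rho^2e^a)}{1-\rho e^a}<1. \label{eq:caseA}
\end{equation}

\medskip\noindent
\textbf{Case B} (RCP without queue feedback): Let $b=0$. Then $f(y)=C-y$, $\bar y=C$ and $f^{(1)}=\hat f^{(2)}=1$. Condition \eqref{eq:cond2} becomes
\begin{equation}
a\,e^a(e^a-1)<1. \label{eq:caseB}
\end{equation}
The left side increases with $a$ and is about $0.990$ at $a=0.62$. Thus $a\le0.62$ ensures convergence from every positive initial rate, for any set of delays. Theorem \ref{thm:main} gives $a<1/2$.

\medskip\noindent
\textbf{Discussion:}
Inequalities \eqref{eq:peak} and \eqref{eq:trough} play the roles of the two bounds (13) and (14) in \cite{var}. There, each bound has its own window argument with an auxiliary parameter. A further step moves the bounds strictly inside the range covered by $f^{(2)}$, after which they are iterated. Here both come from \eqref{eq:jensen}. No parameter is needed to control the factor $R(t)$ in \eqref{eq:rate}, because the logarithm removes it from the upper bound, and the upper bound then controls it in the lower one. The remaining two steps disappear because $m$ and $M$ are already the best eventual bounds.

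In \cite{var}, global asymptotic stability is defined as the convergence proved above. The hypotheses of Theorem \ref{thm:main} also give stability in the sense of Lyapunov. This is clear if $\bar T=0$, so let $\bar T>0$ and put $c_i=\kappa\bar T(\bar y+w)f^{(i)}$. As $c_1c_2<1$, there are arbitrarily small $\alpha,\beta>0$ with $c_1\beta<\alpha$ and $c_2\alpha<\beta$. By continuous dependence, a history close enough to equilibrium keeps $z$ in $(\bar y-\beta,\bar y+\alpha)$ up to time $\tau$. Suppose $z$ first leaves this interval at time $t$. On $[0,t]$ we have $-c_2\alpha\le\bar T\dot z\le c_1\beta$, so $-\beta<z(t)-y(t)<\alpha$. But leaving at the top requires $y(t)\le\bar y$, and leaving at the bottom requires $y(t)\ge\bar y$. Each contradicts this bound.

Finally, the fraction in \eqref{eq:caseA} exceeds $1$. So \eqref{eq:caseB} is the easier condition to meet, in agreement with the design conclusion of \cite{var}. This is a comparison of sufficient conditions, and it does not show that queue feedback causes instability.

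\section{Contributions}
We gave a short proof of the single-link global stability theorem of Voice, Abuthahir and Raina. It rests on Jensen's inequality at the turning points of the rate, applied to two concave functions. The same argument gives convergence from every positive initial rate under the weaker condition \eqref{eq:cond2}, which for RCP without queue feedback covers $a\le0.62$.

A gap remains between this value and the local stability condition $a<\pi/2$ of \cite{krv}. When all delays are equal, Wright's theorem \cite{wright} already gives $a\le3/2$. It would be of interest to learn how much of that range survives for heterogeneous delays, and whether the argument extends to networks with several bottlenecks.

\end{document}
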